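\documentclass[11pt,oneside]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\kmin}{\kappa_{\min}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Persistence, patience and costly information\\ about a stationary Gaussian state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
An agent buys signal precision at marginal cost~$c$ to track a serially correlated, purely nondeterministic stationary Gaussian state with shock variance~$\sigma^2$.
I show that he has exactly one steady state.
If he acquires information there, then higher patience sharpens his beliefs and lowers his steady-state cost.
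If, in addition, the spectral density is positive and analytic, then persistence and shock variance raise this cost under any one of three conditions: the autocovariances are a mixture of non-negative AR(1) autocovariances, the Kalman gain is at least~$\sqrt2-1$, or $c/\sigma^4\le(223-70\sqrt{10})/2\approx0.82$.
Both constants are sharp: just beyond either, higher persistence can lower the cost.
These results extend the cost comparisons that \cite{DaviesA} obtains for AR(1) states.

\vskip\baselineskip
\noindent{\itshape Keywords}: Bayesian learning, information acquisition, patience, persistence, spectral density\par
\noindent{\itshape JEL classification}: C61, D83
\end{abstract}

\section{Introduction}

Firms and policymakers pay to track demand, inflation, and other states that mix slow components with fast ones and often move in cycles.
Information about such a state does not depreciate at a single rate.
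What can be said about the effects of persistence and patience without knowing the exact form of the state's dynamics?

\cite{DaviesA} studies these effects for a Gaussian AR(1) state, quadratic losses, and linear precision costs.
His Proposition~4 says that the steady-state cost falls with patience, and rises with persistence, the price of precision, and the shock variance.
I keep his signals and payoffs, but allow any serially correlated, purely nondeterministic stationary Gaussian state.

Beliefs are then no longer summarized by one variance.
The agent holds infinitely many stocks of knowledge, and his problem resembles a growth model with many capital goods.
Such models can have several steady states \citep{Brock}, and steady-state consumption can fall with patience \citep{BT}.
I show that neither happens here.
The steady state is unique (Proposition~\ref{prop:unique}).
If the agent acquires information in it, then patience and the price of precision have the same effects as in the AR(1) case (Propositions~\ref{prop:beliefs} and~\ref{prop:cost}).

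Persistence and shock variance are more delicate.
I study them for states with positive analytic spectral densities, which include all stationary invertible ARMA processes.
Raising either has two effects on the steady-state cost:
\begin{enumerate}
\item the state is harder to track at any given precision, which raises the cost;
\item the agent buys more precision, which lowers the cost because discounting leads him to buy less than would minimize it.
\end{enumerate}
My main result, Proposition~\ref{prop:cost}, gives three conditions under which the first effect wins.
One restricts the shape of the autocovariances.
It holds for every AR(1) state, so Davies's cost result is a special case.
The other two allow any shape, and require the Kalman gain to be at least~$\sqrt2-1$ or the price of precision to be at most about~$0.82$ times the squared shock variance.
Proposition~\ref{prop:sharp} shows that neither constant can be improved.
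So a more persistent or more volatile state can be cheaper to track in steady state.

These are comparisons between steady states.
I prove that optimal policies approach the steady state when precision is cheap enough (Proposition~\ref{prop:converge}), and do not claim that they do so otherwise.
Nor do I extend Davies's threshold for the effect of persistence on belief precision.

Besides \cite{DaviesA}, the nearest work is by \cite{WN}, who also use linear precision costs, and \cite{DaviesB}, who treats a forward-looking agent facing a Brownian state and a myopic agent facing other Gaussian states.
\cite{MMW}, \cite{AY}, and \cite{MWY} allow ARMA or vector states, but measure information by entropy and let the agent design his signals.
My starting point is the classical formula for filtering a stationary process in white noise \citep{YJ,Snyders}.
I use it to express the \emph{discounted} marginal value of precision through a Poisson integral, which reduces the comparative statics to inequalities for that integral.

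\section{Model}

\paragraph{Environment}

At each time~$t\in\mathbb{Z}$, the state is
\begin{equation}
\label{eq:state}
\theta_t=\sum_{k=0}^\infty\rho^k\psi_k\eta_{t-k},
\end{equation}
where the shocks~$\eta_t\sim\Ncal(0,\sigma^2)$ are independent and~$\sigma^2>0$.
The function $\psi(z)\equiv\sum_k\psi_kz^k$ has real coefficients with~$\psi_0=1$, and is non-constant, analytic, and zero-free in the open unit disc.
I call~$\rho\in(0,1]$ the state's ``persistence.''
Setting every~$\psi_k=1$ and~$\rho<1$ gives the AR(1) process.

If~$\rho=1$, then I require that~$\sum_k\psi_k^2<\infty$ and that~\eqref{eq:state} is the Wold representation.
This case covers every centered, purely nondeterministic stationary Gaussian process except white noise, including those with long memory.
The case~$\rho<1$ covers those with positive real-analytic spectral densities.
I write~$r_k\equiv\Cov(\theta_t,\theta_{t-k})$ for the autocovariances and
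\[ S(\omega)\equiv\sigma^2\lvert\psi(\rho e^{\ii\omega})\rvert^2 \]
for the spectral density.
Both~$\av{f}$ and~$\bar f$ denote the average of a function~$f$ over~$\omega\in[-\pi,\pi]$.
Thus~$\av{S}=r_0$ and~$\av{\log S}=\log\sigma^2$.

\paragraph{Information}

Buying precision~$x_t\ge0$ yields the signal
\[ s_t=\sqrt{x_t}\,\theta_t+\varepsilon_t, \]
where the errors~$\varepsilon_t\sim\Ncal(0,1)$ are independent of each other and of the shocks.
The agent remembers the history~$\Hcal_t\equiv(s_\tau)_{\tau\le t}$.
The precisions at times~$t\le0$ are given, and equal zero if he starts uninformed.

\paragraph{Prediction and posterior variances}

Let $R^t_{ij}\equiv\Cov(\theta_i,\theta_j\mid\Hcal_t)$.
The prediction variance $P_t\equiv R^{t-1}_{tt}$ and posterior variance~$V_t\equiv R^t_{tt}$ satisfy $P_t\ge\sigma^2$ and $1/V_t=1/P_t+x_t$.
The Kalman gain~$x_tV_t$ is the share of~$P_t$ that the new signal removes.

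\paragraph{Costs}

The agent estimates~$\theta_t$ under squared loss and pays~$c>0$ per unit of precision.
So his expected cost at time~$t$ is~$V_t+cx_t$.

\paragraph{Choices}

Variances do not depend on signal realizations, so a policy is a sequence~$(x_t)_{t\ge1}$.
Given a discount factor~$\delta\in[0,1)$, a policy is optimal if its continuation from each time~$t\ge1$ minimizes
\[ \sum_{k=0}^\infty\delta^k(V_{t+k}+cx_{t+k}) \]
given the earlier precisions.
(Throughout, $0^0=1$.)
A precision~$x\ge0$ is a ``steady state'' if an agent who has bought~$x$ at all times~$t\le0$ finds it optimal to keep doing so.

\section{Optimal policy}

Precision bought at time~$t$ lowers all later posterior variances.
Lemma~\ref{lem:foc} compares the discounted sum of these reductions with the price~$c$.

\begin{lemma}
\label{lem:foc}
An optimal policy exists.
A policy is optimal if and only if, for each~$t\ge1$,
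\[ B_t\equiv\sum_{k=0}^\infty\delta^k\bigl(R^{t+k}_{t,t+k}\bigr)^2\le c, \]
with equality when~$x_t>0$.
\end{lemma}

All proofs are in Appendix~\ref{sec:proofs}.

Suppose the precision equals~$x$ at all times.
Then~$\gamma_k(x)\equiv R^t_{t,t-k}$ does not depend on~$t$.
The posterior variance is~$V(x)\equiv\gamma_0(x)$, and the marginal benefit~$B_t$ equals
\[ G_\delta(x)\equiv\sum_{k=0}^\infty\delta^k\gamma_k(x)^2. \]
To compute this sum, let~$\Pi_a$ multiply a function's $k$th Fourier coefficient by~$a^{|k|}$.
For~$a\in[0,1)$, this operator averages the function against the Poisson kernel, which is positive and has mean one.
Write~$\Pi\equiv\Pi_{\sqrt\delta}$.

\begin{lemma}
\label{lem:spectral}
Let~$x>0$ and~$\phi\equiv\log(1+xS)$.
The Kalman gain is $K\equiv xV(x)=1-e^{-\bar\phi}$ and, for each~$\delta\in[0,1]$,
\begin{equation}
\label{eq:G}
x^2G_\delta(x)=K-(1-K)\av{1-e^{-\Pi\phi}}.
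\end{equation}
Moreover, $V'(x)=-G_1(x)$, and~$G_\delta(x)$ is strictly increasing in~$\delta$.
\end{lemma}

The expression for~$K$ is the classical one.
Equation~\eqref{eq:G} says that discounting blurs~$\phi$ across frequencies, so an impatient agent undervalues narrow spectral peaks.

Convexity of the agent's problem makes~$B_t$ fall when~$x_t$ rises.
It does not settle what happens when all precisions rise together, because signals from different times can be complements.
Equation~\eqref{eq:G} does.

\begin{proposition}
\label{prop:unique}
The function~$G_\delta$ is continuous and strictly decreasing on~$[0,\infty)$, and there is exactly one steady state~$x^*$.
It is positive if and only if
\begin{equation}
\label{eq:active}
c<\sum_{k=0}^\infty\delta^kr_k^2,
\end{equation}
in which case it solves~$G_\delta(x^*)=c$.
\end{proposition}

For an AR(1) state, the right-hand side of~\eqref{eq:active} equals $\sigma^4/((1-\delta\rho^2)(1-\rho^2)^2)$, the bound in Lemma~2 of \cite{DaviesA}.

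Let~$V^*\equiv V(x^*)$.
The next result gives a condition for convergence that does not involve~$\psi$, $\rho$, or~$\delta$.
I have not optimized its constant.

\begin{proposition}
\label{prop:converge}
Suppose~$c\le\sigma^4/16$ and the agent starts uninformed.
Then every optimal policy satisfies
\[ \lim_{T\to\infty}\frac1T\sum_{t=1}^T\bigl((x_t-x^*)^2+(V_t-V^*)^2\bigr)=0. \]
If also~$\rho<1$, then~$x_t\to x^*$ and~$V_t\to V^*$.
\end{proposition}

\section{Steady-state analysis}

\subsection{How $V^*$ and $x^*$ respond to the parameters}

The steady state lies where the decreasing function~$G_\delta$ meets the price~$c$.
Patience, persistence, and shock variance all shift this function up.

\begin{proposition}
\label{prop:beliefs}
Assume~\eqref{eq:active}.
Raising~$\delta$ or lowering~$c$ strictly raises~$x^*$ and strictly lowers~$V^*$.
If~$\rho<1$, then~$x^*$ also has strictly positive derivatives in~$\rho$ and~$\sigma^2$.
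\end{proposition}

\subsection{Steady-state cost}

Let~$C^*\equiv V^*+cx^*$ be the steady-state cost and~$K^*\equiv x^*V^*$ the steady-state gain.
Define
\[ \chi^*\equiv\frac{223-70\sqrt{10}}{2}\approx0.8203. \]

\begin{proposition}
\label{prop:cost}
Assume~\eqref{eq:active}.
Then~$C^*$ is
\begin{enumerate}
\item[(i)] strictly decreasing in the discount factor~$\delta$, and
\item[(ii)] strictly increasing in the price~$c$.
\end{enumerate}
Assume further that~$\rho<1$ and that at least one of the following holds:
\begin{enumerate}
\item[(a)] there is a positive measure~$\mu$ on~$[0,1)$ with $r_k=\int a^k\,\mu(\mathrm{d}a)$ for all~$k\ge0$;
\item[(b)] $K^*\ge\sqrt2-1$;
\item[(c)] $c\le\chi^*\sigma^4$.
\end{enumerate}
Then~$C^*$ has strictly positive derivatives in
\begin{enumerate}
\item[(iii)] the persistence~$\rho$, and
\item[(iv)] the shock variance~$\sigma^2$.
\end{enumerate}
\end{proposition}

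Condition~(a) describes aggregates of independent AR(1) components, as in \cite{Granger}.
It holds for every~$\rho<1$ if the~$\psi_k$ are the moments of a probability measure~$\tilde\mu$ on~$[0,1]$, because then
\[ r_k=\sigma^2\int(\rho a)^k\,\psi(\rho^2a)\,\tilde\mu(\mathrm{d}a). \]
Examples are~$\psi(z)=(1-z)^{-d}$ with~$0<d\le1$.
Taking~$d=1$ recovers Proposition~4 of \cite{DaviesA}.

Conditions~(b) and~(c) allow cycles and autocorrelations of either sign.
To put~(c) in perspective, the agent would buy information about a serially independent state precisely when~$c<\sigma^4$.
The next result shows that neither constant can be relaxed.

\begin{proposition}
\label{prop:sharp}
Each of the following occurs for some primitives satisfying~$\rho<1$ and~\eqref{eq:active}.
\begin{enumerate}
\item[(i)] Given any~$K'<\sqrt2-1$: the gain~$K^*$ exceeds~$K'$, and~$C^*$ has strictly negative derivatives in both~$\rho$ and~$\sigma^2$.
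\item[(ii)] Given any~$\chi>\chi^*$: the price~$c$ is below~$\chi\sigma^4$, and~$C^*$ has a strictly negative derivative in~$\rho$.
\end{enumerate}
\end{proposition}

The examples contain cycles that last far beyond the agent's planning horizon.
Learning about them would greatly benefit his distant future selves, but he gives that benefit little weight.
The examples also contain a frequency band that he tracks closely.
Extra variance in this band prompts him to buy more precision, and the incidental learning about the cycles more than pays for it.

\appendix
\clearpage
\section{Proofs}
\label{sec:proofs}
\numberwithin{equation}{section}
\setcounter{equation}{0}

\subsection{Proof of Lemma~\ref{lem:foc}}

The covariance matrix~$\Sigma_t$ of~$(\theta_1,\ldots,\theta_t)$ given~$\Hcal_0$ is positive definite because~$\sigma^2>0$.
Bayes' rule gives
\begin{equation}
\label{eq:bayes}
(R^t_{ij})_{1\le i,j\le t}=\bigl(\Sigma_t^{-1}+\operatorname{diag}(x_1,\ldots,x_t)\bigr)^{-1},
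\qquad\text{so}\qquad
\frac{\partial R^t_{ij}}{\partial x_m}=-R^t_{im}R^t_{mj}
\end{equation}
for~$1\le m\le t$.
Matrix inversion is convex, so~$V_t$ is convex in~$(x_1,\ldots,x_t)$.
If~$\delta=0$, then the agent solves a sequence of convex, coercive one-variable problems, and the lemma states their first-order conditions.

Let~$\delta>0$.
A policy is then optimal if and only if it minimizes the present value at time~$1$.
Each coordinate is bounded along a minimizing sequence, so a diagonal argument and Fatou's lemma give a minimizer.
Since~$|R^t_{ij}|\le r_0$, a finite present value can be differentiated term by term, and its derivative in~$x_t$ is~$\delta^{t-1}(c-B_t)$.
So the stated conditions are necessary.

Conversely, suppose they hold.
If~$x_t>0$, then $(R^{t+k}_{t,t+k})^2\le r_0V_t\le r_0/x_t$, so~$B_t=c$ implies $x_t\le r_0/(c(1-\delta))$.
Thus the policy has finite present value.
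By convexity, switching to any policy~$(x'_t)$ with finite present value adds at least $\sum_t\delta^{t-1}(c-B_t)(x'_t-x_t)\ge0$.
\qed

\subsection{Proof of Lemma~\ref{lem:spectral}}

The function~$\phi$ is even and satisfies~$0\le\phi\le xS$.
Let~$\phi_k$ be its Fourier coefficients and define
\[ u(z)=\sum_{k\ge0}u_kz^k\equiv\exp\Bigl(-\sum_{k\ge0}\phi_kz^k\Bigr). \]
Then~$u_0=e^{-\bar\phi}$ and
\begin{equation}
\label{eq:modulus}
\lvert u(ae^{\ii\omega})\rvert^2=u_0e^{-\Pi_a\phi(\omega)}
\end{equation}
for~$a<1$.
So~$u$ is bounded, and~\eqref{eq:modulus} also holds almost everywhere for~$a=1$.

The signals have spectral density~$e^\phi$.
By the Kolmogorov--Szeg\H{o} theorem \citep[Chapter~XII]{Doob}, their innovations $\nu_t\equiv s_t-\E[s_t\mid\Hcal_{t-1}]$ have variance~$1/u_0$, are obtained by applying the filter~$u/u_0$ to the signals, and generate the same histories.
Hence $\Cov(\nu_t,\varepsilon_{t-k})$ equals~$u_k/u_0$ for~$k\ge0$ and zero for~$k<0$.
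Put $\Gamma_{kj}\equiv R^t_{t-k,t-j}$ for~$k,j\ge0$.
Since~$\sqrt x\,\theta_\tau=s_\tau-\varepsilon_\tau$, projecting the errors on the innovations gives
\begin{equation}
\label{eq:Gamma}
x\Gamma_{kj}=\Cov(\varepsilon_{t-k},\varepsilon_{t-j}\mid\Hcal_t)
=\mathbf 1_{\{k=j\}}-\frac1{u_0}\sum_{m=0}^{\min\{k,j\}}u_{k-m}u_{j-m}.
\end{equation}
Taking~$j=0$ yields
\begin{equation}
\label{eq:gamma}
x\sum_{k\ge0}\gamma_kz^k=1-u(z),
\end{equation}
and in particular~$K=1-u_0$.

In the rest of the appendix I write
\[ q\equiv e^{-\Pi\phi},\qquad p\equiv1-q,\qquad \ell\equiv1-e^{-\phi},\qquad \Delta\equiv\bar p-\bar\ell. \]
By~\eqref{eq:gamma}, \eqref{eq:modulus}, and Parseval's identity,
\[ x^2G_\delta=1-2u_0+\sum_k\delta^ku_k^2=1-2u_0+u_0\bar q=K-u_0\bar p, \]
which is~\eqref{eq:G}.
We have~$p=\ell$ when~$\delta=1$ and~$p=K$ when~$\delta=0$, so
\begin{equation}
\label{eq:gaps}
x^2(G_1-G_\delta)=u_0\Delta
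\qquad\text{and}\qquad
x^2(G_\delta-G_0)=u_0(K-\bar p).
\end{equation}
Next, $\partial\phi/\partial x=\ell/x$ is bounded, so $V'=(u_0\bar\ell-K)/x^2=-G_1$.
Finally, $S$ is not constant, so neither is~$u$.
Thus~$\gamma_k\ne0$ for some~$k\ge1$, and~$G_\delta$ is strictly increasing in~$\delta$.
For later use, \eqref{eq:gaps} then gives~$\Delta>0$ and~$\bar p\le K$ whenever~$\delta<1$.
\qed

\subsection{Proof of Proposition~\ref{prop:unique}}

Let~$x>0$, so that~$0<p<1$.
Suppose~$\phi$ varies with a parameter at a bounded rate~$f$.
Then~$K$ varies at rate~$u_0\bar f$.
Since~$\Pi$ is self-adjoint, $\bar p$ varies at rate $\av{q\,\Pi f}=\bar f-\av{f\,\Pi p}$.
So $x^2G_\delta=K-(1-K)\bar p$ varies at rate
\begin{equation}
\label{eq:rate}
u_0\av{f(\bar p+\Pi p)}.
\end{equation}
Taking the parameter to be~$x$ and~$f=\ell/x$ gives
\begin{equation}
\label{eq:D}
-x^3G_\delta'(x)=u_0D,
\qquad\text{where}\qquad
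D\equiv\frac{2K}{1-K}-2\bar p-\bar\ell\bar p-\av{p\,\Pi\ell}.
\end{equation}
Jensen's inequality gives~$\Pi\ell\le p$, and hence~$\bar\ell\le\bar p$.
Also $\bar\phi=\av{-\log(1-p)}>\bar p+\av{p^2}/2$.
Therefore
\[ \frac{2K}{1-K}=2(e^{\bar\phi}-1)>2\bar\phi+\bar\phi^2>2\bar p+\av{p^2}+\bar p^2\ge2\bar p+\av{p\,\Pi\ell}+\bar\ell\bar p. \]
So~$D>0$ and~$G_\delta'(x)<0$.

As~$x\to0$, dominated convergence gives~$\phi_k/x\to r_k$, so~$\gamma_k(x)\to r_k$ by~\eqref{eq:gamma}.
Since~$|\gamma_k|\le r_0$, it follows that $G_\delta(x)\to G_\delta(0)=\sum_k\delta^kr_k^2$.
As~$x\to\infty$, we have~$G_\delta(x)\le1/x^2\to0$.
By Lemma~\ref{lem:foc}, $x$ is a steady state if and only if~$G_\delta(x)\le c$, with equality when~$x>0$.
The proposition follows.
\qed

\subsection{Proof of Proposition~\ref{prop:converge}}

Dividing the state by~$c^{1/4}$, assume~$c=1$ and~$\sigma^2\ge4$.
Write~$a_{ti}\equiv(R^t_{it})^2$.

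\paragraph{Step 1: Bounds on the precisions.}
For~$i<t$, updating on~$s_t$ gives
\[ R^t_{it}=\frac{V_t}{P_t}R^{t-1}_{it}
\qquad\text{and}\qquad
R^{t-1}_{ii}-R^t_{ii}=x_t(1+x_tP_t)a_{ti}. \]
The error~$\theta_t-\E[\theta_t\mid\Hcal_{t-1}]$ has covariance~$\sigma^2$ with~$\eta_t$ and covariance~$-\sqrt{x_i}R^{t-1}_{it}$ with~$\varepsilon_i$.
So Bessel's inequality gives $\sum_{i<t}x_i(R^{t-1}_{it})^2\le P_t-4$.
If~$x_t\ge3/4$ for all~$t\ge1$, then these facts imply, for~$i,t\ge1$,
\begin{equation}
\label{eq:sums}
\sum_{\tau>i}a_{\tau i}\le\frac{V_i}{3}
\qquad\text{and}\qquad
\sum_{1\le j<t}a_{tj}\le\frac43V_t^2\,\frac{P_t-4}{P_t^2}\le\frac{V_t^2}{12}.
\end{equation}
An optimal policy has~$V_t^2\le B_t\le1$, so~$x_t=1/V_t-1/P_t\ge3/4$.
Then $1=B_t\le V_t^2+V_t/3$, so~$V_t\ge4/5$ and~$x_t\le5/4$.
This argument does not depend on~$\Hcal_0$, so~$x^*\in[3/4,5/4]$ too.

\paragraph{Step 2: Comparison with a constant policy.}
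Let~$(x_t)$ be optimal and put~$y_t\equiv x_t-x^*$.
For~$\lambda\in[0,1]$, consider an initially uninformed agent who follows the policy~$x^*+\lambda y_t$.
His precisions lie in~$[3/4,5/4]$, so his posterior variances lie in~$[2/3,4/3]$ and~\eqref{eq:sums} holds.
Using his covariances, define
\[ F_T(\lambda)\equiv\sum_{1\le i\le t\le T}\delta^{t-i}y_ia_{ti}. \]
By~\eqref{eq:bayes}, we have $F_T'=-2\sum_{t\le T}J_t$, where $J_t\equiv\sum_{1\le i,j\le t}\delta^{t-i}v_iR^t_{ij}v_j$ and $v_i\equiv R^t_{it}y_i$.

Fix~$t$, and let~$R$ be the matrix in~\eqref{eq:bayes}.
Put $v_i^\pm\equiv(1\pm\delta^{t-i})v_i/2$ and $Y_t\equiv\sum_{1\le i<t}a_{ti}y_i^2$.
Then $J_t=v^+\cdot Rv^+-v^-\cdot Rv^-$.
The eigenvalues of~$R$ are at most~$4/3$ and~$v_t^-=0$, so $v^-\cdot Rv^-\le Y_t/3$.
The Cauchy--Schwarz inequality gives $v^+\cdot Rv^+\ge(Rv^+)_t^2/V_t$.
With~\eqref{eq:sums}, it also gives $(Rv^+)_t=V_t^2y_t+b$, where $b^2\le V_t^2Y_t/12$.
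Since $(a+b)^2\ge a^2/2-b^2$,
\[ J_t\ge\frac{V_t^3y_t^2}{2}-\frac{V_tY_t}{12}-\frac{Y_t}{3}\ge\frac{V_t^3y_t^2}{2}-\frac{4Y_t}{9}. \]
By~\eqref{eq:sums}, $\sum_{t\le T}Y_t\le\sum_{t\le T}V_ty_t^2/3$.
Hence
\[ \sum_{t\le T}J_t\ge\sum_{t\le T}V_t\Bigl(\frac{V_t^2}{2}-\frac4{27}\Bigr)y_t^2\ge\frac4{81}\sum_{t\le T}y_t^2. \]
Let~$B_t^0$ and~$V_t^0$ be the values at~$\lambda=0$.
We have $F_T=\sum_{t\le T}y_tB_t+O(1)$ as~$T\to\infty$, because the omitted terms are geometric tails.
Also~$B_t=1$ at~$\lambda=1$.
So
\[ \frac8{81}\sum_{t\le T}y_t^2\le F_T(0)-F_T(1)=\sum_{t\le T}y_t(B_t^0-1)+O(1). \]
Moreover, $\partial V_t/\partial\lambda=-\sum_{1\le i\le t}a_{ti}y_i$ has square at most $2V_t^4y_t^2+V_t^2Y_t/6$.
The sum of these bounds over~$t\le T$ is at most a constant times~$\sum_{t\le T}y_t^2$.
So, by the Cauchy--Schwarz inequality, the optimal policy satisfies
\begin{equation}
\label{eq:compare}
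\sum_{t\le T}\bigl(y_t^2+(V_t-V_t^0)^2\bigr)=O\Bigl(1+\sum_{t\le T}(B_t^0-1)^2\Bigr).
\end{equation}

\paragraph{Step 3: The constant policy.}
Stationarity and martingale convergence give~$V_t^0\downarrow V^*$.
The posterior covariance matrix at~$\lambda=0$ exceeds its steady-state counterpart by a positive semidefinite matrix with diagonal entries at most~$r_0$.
So $(R^t_{it}-\gamma_{t-i})^2\le r_0(V_t^0-V^*)$, and therefore $(B_t^0-1)^2=O(V_t^0-V^*)$.
The first claim now follows from~\eqref{eq:compare}.

If~$\rho<1$, then~$\phi$ is real-analytic and the~$\gamma_k$ decay exponentially.
The steady-state estimate of~$\theta_t$ is $\sqrt{x^*}\sum_k\gamma_ks_{t-k}$.
Dropping its terms with~$k\ge t$ shows that~$V_t^0-V^*$ decays exponentially.
So the right-hand side of~\eqref{eq:compare} is bounded, which gives the second claim.
\qed

\subsection{Proof of Proposition~\ref{prop:beliefs}}

The claims about~$\delta$ and~$c$ hold because~$G_\delta(x)$ is strictly increasing in~$\delta$, and because~$G_\delta$ and~$V$ are strictly decreasing in~$x$.

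Now let~$\rho<1$ and~$x=x^*$.
Then~$S$ is positive and real-analytic in~$(\omega,\rho,\sigma^2)$, and~$u$ is analytic and zero-free near the closed disc.
Let a dot denote either~$\sigma^2\,\partial/\partial\sigma^2$ or~$\rho\,\partial/\partial\rho$, holding~$x$ fixed, and put~$f\equiv\dot\phi$.
Then~$x\dot V=u_0\bar f$.
By~\eqref{eq:rate}, \eqref{eq:D}, and the implicit function theorem, the corresponding derivative of~$x^*$ is
\begin{equation}
\label{eq:dx}
\frac{x}{D}\av{f(\bar p+\Pi p)}.
\end{equation}
For the shock variance, $f=\ell>0$, so~\eqref{eq:dx} is positive.

For persistence, let~$\Lambda$ multiply the $k$th Fourier coefficient by~$|k|$.
This operator is self-adjoint, commutes with~$\Pi$, and annihilates constants.
On smooth functions, $\Lambda w=\lim_{a\uparrow1}(w-\Pi_aw)/(1-a)$.
Since~$\log|\psi|^2$ is harmonic, $\rho\,\partial\log S/\partial\rho=\Lambda\log S$, and so
\[ f=\ell\,\Lambda\log S. \]
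If~$F$ is smooth and convex, then $F(w)-\Pi_aF(w)\le F'(w)(w-\Pi_aw)$.
Dividing by~$1-a$ and letting~$a\uparrow1$ gives $\Lambda F(w)\le F'(w)\Lambda w$, the inequality of \cite{CC}.
Take~$F(w)=\log(1+xe^w)$ and~$w=\log S$ to get
\begin{equation}
\label{eq:g}
g\equiv f-\Lambda\phi\ge0,\qquad \bar g=\bar f.
\end{equation}

Let~$w(z)=\sum_kw_kz^k$ have real coefficients and be analytic and zero-free near the closed disc.
Then $\sum_ka^{2k}w_k^2=\av{\exp(\Pi_a\log|w|^2)}$.
Differentiating at~$a=1$ gives
\begin{equation}
\label{eq:hardy}
\av{|w|^2\Lambda\log|w|^2}=2\sum_kkw_k^2.
\end{equation}
Apply this to~$w(z)=u(\sqrt\delta z)$, for which~$|w|^2=u_0q$:
\begin{equation}
\label{eq:N}
u_0\av{(\Lambda\phi)\Pi p}=u_0\av{q\,\Lambda\log q}=2x^2N,
\qquad\text{where}\qquad
N\equiv\sum_kk\delta^k\gamma_k^2.
\end{equation}
The same calculation with~$\delta=1$ gives $u_0\av{\ell\,\Lambda\phi}=2x^2\sum_kk\gamma_k^2$.
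Next, apply~\eqref{eq:hardy} to $\zeta(z)\equiv u(z)\psi(\rho z)$, for which $x\sigma^2|\zeta|^2=u_0\ell$.
This gives $u_0\av{\ell\,\Lambda\log\ell}=2x\sigma^2\sum_kk\zeta_k^2$.
Since~$\log(xS)=\phi+\log\ell$, adding the last two identities yields
\begin{equation}
\label{eq:Vdot}
\dot V=\frac{u_0\bar f}{x}=2\sum_kk(\sigma^2\zeta_k^2+x\gamma_k^2)>0.
\end{equation}
By~\eqref{eq:g} and~\eqref{eq:N}, $\av{f(\bar p+\Pi p)}\ge\bar p\bar f>0$.
So~\eqref{eq:dx} is again positive.
\qed

\subsection{Proof of Proposition~\ref{prop:cost}}

On~$(0,x^*]$, the function~$V(x)+cx$ has derivative $c-G_1(x)<c-G_\delta(x)\le0$.
So~$C^*$ is strictly less than~$V(x)+cx$ for every~$x<x^*$.
By Proposition~\ref{prop:beliefs}, a lower discount factor or a higher price leads to such an~$x$.
This proves~(i) and~(ii).

For~(iii) and~(iv), I keep the notation of the previous proof.

\paragraph{Step 1: Reduction.}
Since~$V'+c=G_\delta-G_1$ at~$x^*$, equations~\eqref{eq:gaps} and~\eqref{eq:dx} show that the derivative of~$C^*$ corresponding to the dot is
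\begin{equation}
\label{eq:dC}
\frac{u_0}{xD}\av{f\kappa},
\qquad\text{where}\qquad
\kappa(\omega)\equiv D-\Delta\bigl(\bar p+\Pi p(\omega)\bigr).
\end{equation}
Let~$\kmin$ be the minimum of~$\kappa$.
For the shock variance~$f=\ell>0$, so~(iv) holds if~$\kmin>0$.
From now on the dot refers to persistence.
By~\eqref{eq:g} and~\eqref{eq:N},
\[ u_0\av{f\kappa}=u_0\av{g\kappa}-2x^2\Delta N\ge x\kmin\dot V-2x^2\Delta N. \]
Since~$\dot V>0$ and~$\Delta N\ge0$, both~(iii) and~(iv) follow from
\begin{equation}
\label{eq:goal}
\kmin\dot V>2x\Delta N.
\end{equation}

\paragraph{Step 2: Conditions (b) and (c).}
Give each~$k\ge1$ the weight~$\gamma_k^2$.
Since~$k$ rises while~$\delta^k$ falls, Chebyshev's sum inequality gives
\[ (G_1-G_\delta)N\le(G_1-G_0)N\le(G_\delta-G_0)\sum_kk\gamma_k^2. \]
By~\eqref{eq:gaps} and~\eqref{eq:Vdot}, this implies $2x\Delta N\le(K-\bar p)\dot V$.
So it suffices to show~$\kmin>K-\bar p$.

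Because~$\Delta>0$ and~$\max\Pi p<1$,
\[ \kmin>D-\Delta(\bar p+1)=\frac{2K}{1-K}-3\bar p-\bar p^2+\av{q\,\Pi\ell}. \]
Two applications of Jensen's inequality give
\[ \av{q\,\Pi\ell}\ge\exp\av{\log q+\log\ell}=\exp\av{\log(xS)-2\phi}=x\sigma^2u_0^2. \]
Also~$V^2\le G_\delta=c$, so~$x=K/V\ge K/\sqrt c$.
Using~$\bar p\le K=1-u_0$, we obtain
\[ \kmin>K\,h\bigl(u_0,\sigma^2/\sqrt c\bigr)+3(K-\bar p),
\qquad\text{where}\qquad
h(w,\beta)\equiv\frac2w-4+w+\beta w^2. \]
It remains to check that this value of~$h$ is non-negative.
We have~$h(w,\beta)\ge0$ if and only if
\begin{equation}
\label{eq:beta}
\beta\ge\frac{4w-w^2-2}{w^3}.
\end{equation}
The right-hand side is non-positive for~$0<w\le2-\sqrt2$, which covers~(b).
Its derivative has the sign of~$w^2-8w+6$.
So its maximum on~$(0,1)$ is attained at~$w^*\equiv4-\sqrt{10}$ and equals
\[ \beta^*\equiv\frac{14+5\sqrt{10}}{27}=\frac1{\sqrt{\chi^*}}. \]
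This covers~(c).

\paragraph{Step 3: Under (a), the $\gamma_k$ are non-negative and non-increasing.}
Related properties of such covariances are known in prediction theory \citep[see][]{Inoue}; I give a direct argument.
First let~$\mu$ have atoms~$\mu_i>0$ at points $0<a_1<\cdots<a_n<1$ and no other mass.
Then~$1+xS(\omega)=H(e^{\ii\omega})$, where
\[ H(z)\equiv1+x\sum_{i=1}^n\frac{\mu_i(1-a_i^2)}{(1-a_iz)(1-a_i/z)}. \]
We have~$H(0)=1$, while~$H(z)\to-\infty$ as~$z\uparrow a_i$ and~$H(z)\to\infty$ as~$z\downarrow a_i$.
So~$H$ has zeros~$b_i$ with $0<b_1<a_1<b_2<\cdots<b_n<a_n$.
These and their reciprocals are all of its zeros.
Factoring~$H$ and using~$H(0)=1$ gives
\[ u(z)=\prod_{i=1}^n\frac{b_i(1-a_iz)}{a_i(1-b_iz)}=1-\sum_{i=1}^n\frac{w_i}{1-b_iz},
\qquad
w_i=-u_0\frac{\prod_j(1-a_j/b_i)}{\prod_{j\ne i}(1-b_j/b_i)}. \]
The last fraction has~$n-i+1$ negative factors in its numerator and~$n-i$ in its denominator, so~$w_i>0$.
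By~\eqref{eq:gamma}, $x\gamma_k=\sum_iw_ib_i^k$, which proves the claim in this case.

A general~$\mu$ is supported on~$[0,\rho]$, because~$r_k=O(a^k)$ for every~$a>\rho$.
Approximate it weakly by finitely supported measures on~$(0,\rho]$, holding~$x$ fixed.
The spectral densities converge uniformly, so each~$\gamma_k$ converges, and the claim follows.

\paragraph{Step 4: A lower bound on $\kmin$ under (a).}
By Step~3, $u_j\le0$ for~$j\ge1$.
So $W_k\equiv\sum_{j\le k}u_j/u_0$ is non-increasing, and its limit~$u(1)/u_0$ is positive.
For~$d\ge0$, equation~\eqref{eq:Gamma} gives
\begin{equation}
\label{eq:W}
\Gamma_{k,k+d}=\gamma_d-\frac{x}{u_0}\sum_{i=1}^k\gamma_i\gamma_{i+d}\ge W_k\gamma_d\ge W_k\gamma_{k+d}\ge0.
\end{equation}
Expanding~\eqref{eq:modulus} shows that $u_0(\bar q+\Pi q)=2\sum_{j\le k}\delta^ku_ku_j\cos((k-j)\omega)$.
Hence
\[ u_0\bigl(\bar p+\Pi p(\omega)\bigr)=2x\sum_{0\le j\le k}\delta^k\gamma_ku_j\cos((k-j)\omega). \]
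The coefficient of~$\cos(d\omega)$ is $2x\sum_j\delta^{j+d}\gamma_{j+d}u_j\ge2x\delta^d\gamma_du(1)\ge0$.
So~$\kmin=\kappa(0)$.

The matrix~$\Sigma\equiv(r_{|k-j|})_{k,j\ge0}$ is bounded and boundedly invertible on square-summable sequences, and $\Gamma=(\Sigma^{-1}+xI)^{-1}$.
So $\partial\gamma_k/\partial x=-\sum_j\Gamma_{kj}\gamma_j$.
Combining this with~\eqref{eq:gaps} and~\eqref{eq:D} gives $\kappa(0)=2x^3M/u_0$, where
\[ M\equiv\sum_{k,j}\delta^k\gamma_k\Gamma_{kj}\gamma_j-(G_1-G_\delta)\sum_k\delta^k\gamma_kW_k. \]
Thus~\eqref{eq:goal} is equivalent to
\begin{equation}
\label{eq:goal2}
M\dot V>(G_1-G_\delta)N.
\end{equation}
The sequence~$\gamma_kW_k$ is non-increasing, so $\sum_{k\ge j}\delta^k\gamma_kW_k\le\delta^j\sum_k\delta^k\gamma_kW_k$.
With~\eqref{eq:W}, this gives
\[ \sum_{k<j}\delta^k\gamma_k\Gamma_{kj}\gamma_j
\ge\sum_j\gamma_j^2\sum_{k=0}^{j-1}\delta^k\gamma_kW_k
\ge(G_1-G_\delta)\sum_k\delta^k\gamma_kW_k. \]
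Therefore
\begin{equation}
\label{eq:M}
M\ge\sum_{j\le k}\delta^k\gamma_k\Gamma_{kj}\gamma_j
>\frac12\sum_{k,j}\delta^{\max\{k,j\}}\gamma_k\Gamma_{kj}\gamma_j
=\frac{1-\delta}{2}\sum_{n\ge0}\delta^nQ_n,
\end{equation}
where $Q_n\equiv\sum_{k,j\le n}\gamma_k\Gamma_{kj}\gamma_j$.

\paragraph{Step 5: Proof of \eqref{eq:goal2}.}
Since~$\E[\varepsilon_t\mid\Hcal_t]=u_0\nu_t$, the estimation error is
\[ e_t\equiv\theta_t-\E[\theta_t\mid\Hcal_t]=\frac{u_0\nu_t-\varepsilon_t}{\sqrt x}
=\sum_{k\ge0}\bigl(\zeta_k\eta_{t-k}-\sqrt x\,\gamma_k\varepsilon_{t-k}\bigr). \]
Let~$U_m$ be the variance of the sum of its terms with~$k\ge m$.
Then~\eqref{eq:Vdot} says $\dot V=2\sum_{m\ge1}U_m$.
The random variable
\[ \sum_{i=0}^n\gamma_i\bigl(\theta_{t-m-i}-\E[\theta_{t-m-i}\mid\Hcal_{t-m}]\bigr) \]
depends only on shocks and errors dated~$t-m$ or earlier.
Its variance is~$Q_n$, and its covariance with~$e_t$ is~$\sum_{i\le n}\gamma_i\gamma_{m+i}$.
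So $U_mQ_n\ge(\sum_{i\le n}\gamma_i\gamma_{m+i})^2$.
With~\eqref{eq:M}, this gives
\begin{equation}
\label{eq:pairs}
M\dot V>\sum_{m\ge1}\sum_{i,i'\ge0}\delta^{\max\{i,i'\}}\gamma_i\gamma_{i'}\gamma_{m+i}\gamma_{m+i'}
\ge\sum_{0\le k<j}(2k+1)\delta^k\gamma_k^2\gamma_j^2.
\end{equation}
The last inequality uses Step~3 and the fact that~$2k+1$ pairs~$(i,i')$ have maximum~$k$.

On the other hand,
\[ (G_1-G_\delta)N=\sum_{k,j}k\delta^k(1-\delta^j)\gamma_k^2\gamma_j^2. \]
The ratio~$k\delta^k/(1-\delta^k)$ is non-increasing in~$k\ge1$.
So for~$k<j$ we have $j\delta^j(1-\delta^k)\le k\delta^k(1-\delta^j)$, with both sides zero if~$k=0$.
The terms~$(k,j)$ and~$(j,k)$ therefore sum to at most~$2k\delta^k\gamma_k^2\gamma_j^2$.
The term~$(j,j)$ is at most $j\delta^j\gamma_j^4\le\sum_{k=0}^{j-1}\delta^k\gamma_k^2\gamma_j^2$.
Hence~$(G_1-G_\delta)N$ is at most the right-hand side of~\eqref{eq:pairs}.
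This proves~\eqref{eq:goal2}.
\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Any positive, even, non-constant, real-analytic function~$\phi$ defines an example, as follows.
Put~$S\equiv e^\phi-1$, and let~$L_k$ be the Fourier coefficients of~$\log S$.
They decay exponentially.
So for~$\rho<1$ close enough to one, $\sigma^2\equiv e^{L_0}$ and $\psi(z)\equiv\exp\sum_{k\ge1}L_k(z/\rho)^k$ are admissible primitives with spectral density~$S$.
Given~$\delta$, set~$c\equiv G_\delta(1)$.
By Proposition~\ref{prop:unique}, \eqref{eq:active} holds and~$x^*=1$.
The derivation of~\eqref{eq:dC} did not use (a)--(c).
So the derivatives of~$C^*$ in~$\sigma^2$ and~$\rho$ have the signs of~$\av{\ell\kappa}$ and~$\av{\ell\kappa\,\Lambda\log S}$.

\paragraph{Step 1: Making $\kappa$ negative somewhere.}
Fix numbers~$0\le\ell_0<K_0<1$ such that
\[ \kappa_0\equiv\frac{2K_0}{1-K_0}-3K_0-K_0^2+\ell_0(1-K_0)<0. \]
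Let $\lambda\equiv\log((1-\ell_0)/(1-K_0))>0$.
For~$A>0$ and a small interval~$I=[-\alpha,\alpha]$, put $b\equiv-\log(1-\ell_0)+A\mathbf 1_I$.
Let~$F_j$ be the Fej\'er kernel with mean one, and define the positive, even trigonometric polynomial
\[ \phi(\omega)\equiv(F_j*b)(\omega)+\lambda F_j(j\omega)+\frac1j. \]
I take four limits in turn.

First let~$j\to\infty$.
Then~$F_j*b\to b$ in~$L^1$.
The function~$F_j(j\omega)$ tends to zero in measure.
But its image under~$\Pi$ tends uniformly to one, because its Fourier coefficients are bounded by one and vanish off the multiples of~$j$.
So~$\ell\to1-e^{-b}$ in~$L^1$, while~$\Pi\phi\to\Pi b+\lambda$ uniformly.
In particular, $\phi$ is non-constant for large~$j$.

Next let~$\delta\to1$.
Then~$p$ and~$\Pi p$ tend to~$1-e^{-b-\lambda}$ in~$L^1$, and~$\Pi\ell$ tends to~$1-e^{-b}$.
So~$\kappa$ converges in~$L^1$ to a function that is constant on~$I$.

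Next let~$\alpha\to0$.
Then~$K$ and~$\bar p$ tend to~$K_0$, while~$\bar\ell\to\ell_0$ and~$\av{p\,\Pi\ell}\to K_0\ell_0$.
By~\eqref{eq:G}, $c\to K_0^2$.
If~$\ell_0>0$, then~$\log\ell$ is bounded throughout, so $\sigma^2=\exp\av{\phi+\log\ell}\to\ell_0/(1-K_0)$.
The value of~$\kappa$ on~$I$ tends to
\[ \frac{2K_0}{1-K_0}-2K_0-2K_0\ell_0-(K_0-\ell_0)\bigl(K_0+1-(1-K_0)e^{-A}\bigr). \]

Finally, this value tends to~$\kappa_0$ as~$A\to\infty$.

So we can choose~$A$, then~$\alpha$, then~$\delta$, and then~$j$ such that~$\int_I\kappa<0$ and~$K$ is as close to~$K_0$ as we like.
If~$\ell_0>0$, then we can also make~$\sigma^2/\sqrt c$ as close to~$\ell_0/(K_0(1-K_0))$ as we like.
If~$\ell_0=0$, then~$1-e^{-b}$ vanishes outside~$I$, so we can also ensure~$\av{\ell\kappa}<0$.

\paragraph{Step 2: Making the effect of persistence negative.}
The function~$\kappa$ is even, continuous, and somewhere negative.
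By the Weierstrass theorem, there is an even trigonometric polynomial~$\xi$ with $\av{\ell(1-\ell)\xi^2\kappa}<0$.
Keeping~$\delta$ fixed, replace~$S$ by
\[ S_m\equiv S\exp\bigl(m^{-1/4}\xi\cos(m\omega)\bigr), \]
and construct primitives as above.
Let~$\ell_m$ and~$\kappa_m$ be the resulting functions.
As~$m\to\infty$, we have~$S_m\to S$ uniformly, so~$K$, $c$, $\sigma^2$, and~$\av{\ell\kappa}$ converge to their previous values.
Also~$\kappa_m\to\kappa$ in~$C^1$, because the Poisson kernel is smooth.
Uniformly in~$\omega$,
\begin{align*}
\Lambda\log S_m&=m^{3/4}\xi\cos(m\omega)+O(1),\\
\ell_m&=\ell+m^{-1/4}\ell(1-\ell)\xi\cos(m\omega)+O(m^{-1/2}).
\end{align*}
Integration by parts gives $\av{\ell\kappa_m\xi\cos(m\omega)}=O(1/m)$.
So, by the Riemann--Lebesgue lemma,
\[ \av{\ell_m\kappa_m\Lambda\log S_m}=\frac{\sqrt m}{2}\Bigl(\av{\ell(1-\ell)\xi^2\kappa}+o(1)\Bigr), \]
which is negative for large~$m$.

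\paragraph{Step 3: Choosing $K_0$ and $\ell_0$.}
For~(i), take~$\ell_0=0$ and $\max\{K',0\}<K_0<\sqrt2-1$.
Then $\kappa_0=K_0(K_0^2+2K_0-1)/(1-K_0)<0$.
Steps~1 and~2 give an example with~$K^*>K'$ in which both derivatives are negative.

For~(ii), choose~$\beta$ with $\chi^{-1/2}<\beta<\beta^*$.
Take~$K_0=1-w^*$ and~$\ell_0=\beta w^*K_0$.
Then~$0<\ell_0<K_0$, because~$\beta^*w^*<1$.
Also $\kappa_0=K_0\,h(w^*,\beta)<0$ by~\eqref{eq:beta}.
Steps~1 and~2 give an example in which the derivative in~$\rho$ is negative and~$c/\sigma^4$ is arbitrarily close to~$1/\beta^2<\chi$.
\qed

\end{document}
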